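# The Number of CVaR-Deviations Needed in the Inverse Portfolio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse portfolio problem asks for a deviation measure under which an observed portfolio is optimal. For $n$ risky assets and $T$ equiprobable scenarios, Grechuk and Zabarankin showed that every undominated portfolio is optimal for a mixture of $\min\{n+1,T-1\}$ CVaR-deviations. We prove that, for $n,T\ge2$, the exact worst-case number is $\min\{n-1,\lfloor T/2\rfloor\}$. The bound $n-1$ holds for arbitrary bounded returns and arbitrary convex constraints. It also holds for square-integrable returns if the portfolio is optimal for some finite Schur convex deviation measure. We then allow the observed portfolio to be optimal within a factor $1+\varepsilon$. For $T$ equiprobable scenarios and $T^{-2}\le\varepsilon\le1$, the worst-case number of CVaR-deviations, over all numbers of assets, is $\kappa(\varepsilon)\,(\ln(T\sqrt\varepsilon)+O(1))$. The function $\kappa$ is explicit, and the $O(1)$ term is bounded by an absolute constant.

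**Key Words:** inverse optimization, deviation measure, mixed CVaR-deviation, sparse representation.

## 1 Introduction

Mean-deviation analysis extends the model of Markowitz [9] by letting the investor choose how dispersion is measured [11]. Given a deviation measure $\mathcal D$, a convex set $\mathcal V$ of portfolio returns and a target $\pi$, the investor solves

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi. \tag{1}$$

Since $\mathcal D$ is hard to elicit, one may try to infer it from a portfolio $X^*$ that the investor already holds. Kalinchenko et al. [7] fitted a mixture of conditional value-at-risk (CVaR) deviations with prescribed levels. Grechuk and Zabarankin [4] proved that, for bounded returns, a proper Schur convex solution exists exactly when $X^*$ is undominated, and that a mixed CVaR-deviation can then be used. For $n$ risky assets, $T$ equiprobable scenarios and only a budget constraint, they reduced the mixture to $\min\{n+1,T-1\}$ levels. Later work treats coherent risk measures [5] and uniqueness [3], but we know of no improvement of this count and no lower bound for it. The count matters because each level adds about $T$ variables and constraints to the usual linear programming form of (1).

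This work determines how many levels are needed. Let $N(n,T,\varepsilon)$ be the worst-case number of levels required to make an undominated portfolio optimal within a factor $1+\varepsilon$, with $n\ge2$ risky assets, $T\ge2$ equiprobable scenarios and arbitrary convex constraints. We prove that

$$N(n,T,0)=\min\{n-1,\lfloor T/2\rfloor\},$$

and that the bound $n-1$ holds for bounded returns on any probability space. The main result shows that a small tolerance makes the count logarithmic in $T$, however large $n$ is. Put

$$\kappa(\varepsilon)=\max_{a>0}\frac1a\left(1-\frac{\varepsilon}{\cosh a-1}\right). \tag{2}$$

Then, for $T^{-2}\le\varepsilon\le1$,

$$\kappa(\varepsilon)\big(\ln(T\sqrt\varepsilon)-19\big)\le\max_nN(n,T,\varepsilon)\le\kappa(\varepsilon)\big(\ln(T\sqrt\varepsilon)+21\big).$$

All lower bounds hold both with and without short selling.

The bound $n-1$ combines homogeneity with the Fenchel–Bunt refinement of Carathéodory's theorem. A refinement of this kind is used in [14] for a different purpose, to reduce the support of a distribution while preserving its shortfalls. The approximate problem is related to two lines of work. Chakrabarty and Swamy [1] approximate ordered norms on $\mathbb R^T$ using $O(\varepsilon^{-1}\ln T)$ distinct weights. For uniform relative approximation of nonnegative increasing concave functions on $[1,T]$, Magnanti and Stratila [8] show that $O(\varepsilon^{-1}\ln T)$ linear pieces suffice and that $\Omega(\varepsilon^{-1/2}\ln T)$ may be needed; see also [13]. The rate $\varepsilon^{-1/2}$ is classical in polygonal approximation [12], and relative approximation of convex curves is studied in [2]. These results suggest the order of magnitude of $N$, and we use the standard devices of tangent approximation and a randomly shifted grid. The new ingredients are a parametrization of the tangents that yields the exact coefficient (2), and markets that attain it.

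The paper has six sections. Section 2 fixes notation. Section 3 proves the bound $n-1$. Section 4 constructs the extremal markets and finds $N(n,T,0)$. Section 5 treats approximate solutions, and Section 6 concludes.

## 2 Deviation Measures

Random variables (r.v.'s) are elements of $\mathcal L^2(\Omega)$, and $q_X$ is the quantile function of $X$. A *deviation measure* is a lower semicontinuous sublinear functional $\mathcal D:\mathcal L^2(\Omega)\to[0,\infty]$ that vanishes exactly on the constants. It is *proper* if it is finite at some nonconstant r.v., and *finite* if it is finite everywhere. It is *Schur convex* if $\mathcal D(X)\le\mathcal D(Y)$ whenever $Ef(X)\ge Ef(Y)$ for all concave $f$.

For $\alpha\in[0,1]$, let

$$H_X(\alpha)=\alpha EX-\int_0^\alpha q_X(\beta)\,d\beta .$$

This function is concave in $\alpha$, vanishes at $0$ and $1$, and is positive on $(0,1)$ for nonconstant $X$. It is sublinear in $X$ and additive on comonotone r.v.'s. Also,

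$$E[(\mathbb P[B]-1_B)X]\le H_X(\mathbb P[B])\quad\text{for every event }B. \tag{3}$$

The *CVaR-deviation* at level $\alpha\in(0,1)$ is $\mathrm{CVaR}^\Delta_\alpha(X)=H_X(\alpha)/\alpha$. Following [4], we set $\mathrm{CVaR}^\Delta_0(X)=EX-\inf X$ and $\mathrm{CVaR}^\Delta_1(X)=\sup X-EX$. These are the limits of $H_X(\alpha)/\alpha$ at $0$ and of $H_X(\alpha)/(1-\alpha)$ at $1$.

**Definition 1** *A* mixed CVaR-deviation with $k$ levels *is a functional $\sum_{j=1}^k\lambda_j\mathrm{CVaR}^\Delta_{\alpha_j}$ with $\alpha_j\in[0,1]$ and $\lambda_j>0$.*

The normalization $\sum_j\lambda_j=1$ is omitted, since rescaling $\mathcal D$ does not affect (1).

We will use the change of variable

$$\alpha(s)=\frac{e^s}{2\cosh s},\qquad s=\frac12\ln\frac{\alpha}{1-\alpha},\qquad \tilde f(s)=2\cosh s\cdot f(\alpha(s)). \tag{4}$$

It preserves ratios of functions, and it maps the affine function $A\alpha+B(1-\alpha)$ to $Ae^s+Be^{-s}$. A positive continuous piecewise linear $f$ is concave if and only if $\tilde f'/\tilde f$ jumps downward at every kink.

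## 3 Mean-Deviation Framework

### 3.1 Problem Formulation

Throughout, $\mathcal V$ is convex and the observed return $X^*\in\mathcal V$ is nonconstant. If $X^*$ solves (1) for some $\pi$, it does so for $\pi=EX^*$. We therefore put $\mathcal V^*=\{X\in\mathcal V\mid EX\ge EX^*\}$.

**Problem I** *Given $\varepsilon\ge0$, find a mixed CVaR-deviation $\mathcal D$ with as few levels as possible such that*

$$\mathcal D(X^*)\le(1+\varepsilon)\,\mathcal D(X)\quad\text{for all }X\in\mathcal V^*. \tag{5}$$

Any mixed CVaR-deviation satisfying (5) is called an *$\varepsilon$-solution*, or an *exact solution* if $\varepsilon=0$. Write

$$H=H_{X^*},\qquad \phi_\alpha(X)=\frac{\mathrm{CVaR}^\Delta_\alpha(X)}{\mathrm{CVaR}^\Delta_\alpha(X^*)} .$$

Then $\phi_\alpha(X)=H_X(\alpha)/H(\alpha)$ on $(0,1)$. For bounded returns, $\phi_\alpha(X)$ is continuous in $\alpha$ on $[0,1]$.

**Definition 2** ([4]) *For a set $\mathcal V$ of bounded returns, $X^*$ is* undominated *if no $X\in\mathcal V^*$ satisfies $\phi_\alpha(X)<1$ for all $\alpha\in[0,1]$.*

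For bounded returns, Propositions 3 and 4 of [4] state that $X^*$ is optimal for some proper Schur convex deviation measure if and only if it is undominated. In that case there is a probability measure $\mu$ on $[0,1]$ with

$$\int_{[0,1]}\phi_\alpha(X)\,d\mu(\alpha)\ge1\quad\text{for all }X\in\mathcal V^*. \tag{6}$$

The measure is obtained by separating, in $C[0,1]$, the open set $\{f<1\}$ from the convex set of functions that majorize $\alpha\mapsto\phi_\alpha(X)$ for some $X\in\mathcal V^*$.

### 3.2 Exact Solutions with $n-1$ Levels

Let $r_0$ be the risk-free rate and let $r_1,\dots,r_n$ be the risky rates of return. The returns satisfying the budget constraint form the set

$$\mathcal V_n=\Big\{X_x=r_0+\sum_{j=1}^nx_j(r_j-r_0)\ \Big|\ x\in\mathbb R^n\Big\}.$$

The Fenchel–Bunt theorem [6, Theorem A.1.3.7] states that if $S\subset\mathbb R^d$, $d\ge1$, is connected, then every point of $\operatorname{conv}S$ is a convex combination of $d$ points of $S$.

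**Proposition 1** *Let $n\ge2$, let $\Omega$ be any probability space, and let $\mathcal V\subset\mathcal V_n$ be convex. An exact solution with at most $n-1$ levels exists in each of the following cases:*

*(a) $r_1,\dots,r_n$ are bounded and $X^*$ is undominated;*

*(b) $r_1,\dots,r_n\in\mathcal L^2(\Omega)$ and $X^*$ solves (1) for a finite Schur convex deviation measure $\mathcal D$.*

*In case (b), the levels can be chosen in $(0,1)$.*

**Proof** Let $K=\{x\mid X_x\in\mathcal V^*\}$ and $X^*=X_{x^*}$. Let $I=[0,1]$ in case (a) and $I=(0,1)$ in case (b). The function $f_\alpha(x)=\phi_\alpha(X_x)$ is finite, sublinear in $x$ and continuous in $\alpha\in I$. Hence it is jointly continuous [10, Theorem 10.7]. The sets

$$S_\alpha=\partial f_\alpha(x^*)=\{w\mid\langle w,x^*\rangle=1,\ \langle w,x\rangle\le f_\alpha(x)\text{ for all }x\}$$

are nonempty, compact and convex. The map $\alpha\mapsto S_\alpha$ is locally bounded and has a closed graph, so it is upper semicontinuous. Therefore $S=\bigcup_{\alpha\in I}S_\alpha$ is connected. It lies in the hyperplane $\langle w,x^*\rangle=1$, which has dimension $n-1$.

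It suffices to find $w\in\operatorname{conv}S$ with $\langle w,x\rangle\ge1$ on $K$. Indeed, the Fenchel–Bunt theorem then gives a convex combination $w=\sum_{j=1}^{n-1}\lambda_jw_j$ with $w_j\in S_{\alpha_j}$, and

$$\sum_j\lambda_j\phi_{\alpha_j}(X_x)\ge\langle w,x\rangle\ge1=\sum_j\lambda_j\phi_{\alpha_j}(X^*)\quad\text{for all }x\in K.$$

(a) The finite convex function $F=\max_{\alpha}f_\alpha$ attains its minimum over $K$ at $x^*$. So some $w\in\partial F(x^*)$ satisfies $\langle w,x-x^*\rangle\ge0$ on $K$. Every $\alpha$ is active at $x^*$, and the formula for the subdifferential of a maximum over a compact index set [6, Theorem D.4.4.2] gives $\partial F(x^*)=\operatorname{conv}S$.

(b) A finite lower semicontinuous convex functional on $\mathcal L^2(\Omega)$ is continuous. Hence there is $Z\in\partial\mathcal D(X^*)$ with $E[ZX]\ge E[ZX^*]$ on $\mathcal V^*$. By sublinearity, $E[ZX]\le\mathcal D(X)$ for all $X$, with equality at $X^*$, and $EZ=0$. For $t\in\mathbb R$, put $\alpha_t=\mathbb P[Z\le t]$ and $Z_t=\alpha_t-1_{\{Z\le t\}}$. Then $Z=\int Z_t\,dt$ and $\int|Z_t|\,dt\le|Z|+E|Z|$, which justifies the uses of Fubini's theorem below.

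Let $U$ be uniform on $(0,1)$, on an auxiliary space. Choose $\psi$ with $\psi(q_Z(U))=E[q_{X^*}(U)\mid q_Z(U)]$, and put $X'=\psi(Z)$. Jensen's inequality and Schur convexity give $\mathcal D(X')\le\mathcal D(X^*)$. The events $\{q_Z(U)\le t\}$ and $\{U\le\alpha_t\}$ agree almost surely, so $E[Z_tX']=H(\alpha_t)$. Consequently,

$$\int H(\alpha_t)\,dt=E[ZX']\le\mathcal D(X^*)=\int E[Z_tX^*]\,dt .$$

By (3), it follows that $E[Z_tX^*]=H(\alpha_t)$ for almost all $t$. For such $t$ with $0<\alpha_t<1$, (3) also shows that the vector $w_t=(E[Z_tr_j])_{j=1}^n/H(\alpha_t)$ belongs to $S_{\alpha_t}$.

Thus $w=(E[Zr_j])_{j=1}^n/\mathcal D(X^*)$ is the mean of $w_t$ under the probability measure $H(\alpha_t)\,dt/\mathcal D(X^*)$. In finite dimensions, the mean of an integrable random vector with values in a convex set lies in that set, so $w\in\operatorname{conv}S$. Finally, $\langle w,x\rangle=E[ZX_x]/\mathcal D(X^*)\ge1$ on $K$. □

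In particular, every nonconstant mean-variance optimal portfolio of $n\ge2$ square-integrable assets is optimal for a mixture of at most $n-1$ CVaR-deviations.

## 4 Scenario-based Portfolio Optimization

Let $\Omega=\{1,\dots,T\}$, $T\ge2$, with equal probabilities. Each $H_X$ is then affine on the intervals $[(i-1)/T,\,i/T]$. The levels $0$ and $1$ can be replaced by $1/T$ and $1-1/T$, so a mixture with $k$ levels can be written as

$$\mathcal D(X)=\sum_{j=1}^kc_jH_X(\gamma_j),\qquad c_j>0,\quad\gamma_j\in(0,1). \tag{7}$$

**Definition 3** *$N(n,T,\varepsilon)$ is the least $k$ such that, for all $r_0,\dots,r_n$ on $\Omega$, all convex $\mathcal V\subset\mathcal V_n$ and all nonconstant undominated $X^*\in\mathcal V$, there is an $\varepsilon$-solution with at most $k$ levels.*

Call the numbers $s_i=\frac12\ln\frac{i}{T-i}$, $1\le i\le T-1$, *grid points*, so that $\alpha(s_i)=i/T$. For $\alpha=i/T$, let $Y_\alpha=\alpha-1_{\{\omega\le i\}}$. These r.v.'s have mean zero and are comonotone, and $H_{Y_\alpha}(\gamma)=\min\{\alpha,\gamma\}-\alpha\gamma$. Hence, for all $x_\alpha\ge0$, the measure (7) satisfies

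$$\mathcal D\Big(\sum_\alpha x_\alpha Y_\alpha\Big)=\sum_\alpha x_\alpha\, g(\alpha),\qquad g(\alpha)=\sum_{j=1}^kc_j\big(\min\{\alpha,\gamma_j\}-\alpha\gamma_j\big). \tag{8}$$

The *risk profile* $g$ is concave and piecewise linear, vanishes at $0$ and $1$, and has its kinks at the $\gamma_j$. Conversely, every nonzero function of this kind is a risk profile, with $c_j$ equal to the drop in slope at $\gamma_j$.

All our lower bounds come from the following construction.

**Proposition 2** *Let $m\ge1$, $n\ge m+2$ and $b>0$. Suppose that $v_0<u_1<v_1<\dots<u_m<v_m$ are grid points with consecutive distances at least $b$. Then there are an arbitrage-free market with $n$ risky assets and an asset $X^*$ in it with the following property. For every convex $\mathcal V\subset\mathcal V_n$ containing $r_1,\dots,r_n$, the return $X^*$ is undominated, and the number $k$ of levels of any $\varepsilon$-solution satisfies*

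$$k\ge1+m\left(1-\frac{\varepsilon}{\cosh2b-1}\right). \tag{9}$$

**Proof** *The market.* Let $G$ be the positive continuous function with $G(v_0)=1$ that is proportional to $e^s$ on $(-\infty,v_0]$, to $\cosh(s-u_j)$ on $[v_{j-1},v_j]$, and to $e^{-s}$ on $[v_m,\infty)$. At each $v_j$, the ratio $G'/G$ jumps from a positive value to a negative one. Hence $G=\widetilde{g^*}$ for the risk profile $g^*$ of a measure $\mathcal D^*(X)=\sum_{j=0}^mc_j^*H_X(\alpha(v_j))$.

For a grid point $s$, put $Z_s=Y_{\alpha(s)}/g^*(\alpha(s))$. Fix $\eta>0$ and take the $m+2$ assets

$$X_j=r_0+\eta+Z_{v_j}\quad(0\le j\le m),\qquad X^*=r_0+\eta+\frac1m\sum_{j=1}^mZ_{u_j}.$$

If $n>m+2$, add any further assets of the form $r_0+\eta+Z_s$. Since $E[Y_\alpha Y_\gamma]=\min\{\alpha,\gamma\}-\alpha\gamma$, the r.v. $Q=1-\eta\sum_jc_j^*Y_{\alpha(v_j)}$ satisfies $EQ=1$ and $E[QZ_s]=-\eta$. For small $\eta$ it is a positive risk-neutral density, so the market is arbitrage-free.

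Every $X\in\mathcal V^*$ equals a constant plus $\sum_sx_sZ_s$ with $\sum_sx_s\ge1$. Splitting $x$ into its positive and negative parts, subadditivity and (8) give $\mathcal D^*(X)\ge\sum_sx_s\ge1=\mathcal D^*(X^*)$. Thus $X^*$ is undominated.

*The bound.* Let $\mathcal D$ be an $\varepsilon$-solution with $k$ levels and risk profile $g$, scaled so that $\min_j\mathcal D(X_j)=1$. Then $g\ge g^*$ at each $\alpha(v_j)$. Since $g$ is concave and $g^*$ is affine between these points, $\tilde g\ge G$ on $[v_0,v_m]$. By (5) and (8),

$$\varepsilon\ge\mathcal D(X^*)-1=\frac1m\sum_{j=1}^me_j,\qquad e_j=\frac{\tilde g(u_j)}{G(u_j)}-1. \tag{10}$$

Assign each $j$ to a linear piece $\ell$ of $g$ with $\ell(\alpha(u_j))=g(\alpha(u_j))$. Since $\ell\ge g\ge0$ on $[0,1]$, the function $\tilde\ell$ is proportional to $\cosh(s-\theta)$ for some $\theta\in[-\infty,\infty]$. Here $\theta=\mp\infty$ stands for $e^{\pm s}$, which is the case for the first and last pieces.

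Let $j$ be assigned to $\ell$, and put $d_j=|u_j-\theta|$. Let $s'$ be the point at distance $b$ from $u_j$ in the direction of $\theta$, with either direction allowed if $d_j=0$. Then $s'\in[v_{j-1},v_j]$, so $\tilde\ell(s')\ge G(u_j)\cosh b$. Also,

$$\frac{\tilde\ell(u_j)}{\tilde\ell(s')}=\frac{\cosh d_j}{\cosh(d_j-b)}=\cosh b+\sinh b\,\tanh(d_j-b),$$

with the limiting interpretation if $d_j=\infty$. Therefore

$$e_j\ge f(d_j),\qquad f(d)=\sinh^2b+\sinh b\cosh b\,\tanh(d-b).$$

The function $f$ is increasing, with $f(0)=0$ and $f(d)+f(2b-d)=2\sinh^2b$. In particular, $e_j\ge2\sinh^2b$ whenever $d_j\ge2b$. The points $u_j$ are at least $2b$ apart. So at most two indices assigned to $\ell$ have $d_j<2b$, and if there are two, their distances sum to at least $2b$ and their errors sum to at least $2\sinh^2b$.

A piece with $J$ assigned indices thus contributes at least $(J-1)\cdot2\sinh^2b$ to $\sum_je_j$. If it is the first or last piece, it contributes at least $J\cdot2\sinh^2b$. There are at most $k-1$ other pieces, so $\sum_je_j\ge(m-k+1)(\cosh2b-1)$. Together with (10), this gives (9). □

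**Proposition 3** *For all $n\ge2$ and $T\ge2$,*

$$N(n,T,0)=\min\{n-1,\lfloor T/2\rfloor\}.$$

*Moreover, for fixed $n\ge2$ and any fixed $\varepsilon\ge0$, $N(n,T,\varepsilon)=n-1$ for all sufficiently large $T$.*

**Proof** Proposition 1 gives an exact solution with at most $n-1$ levels. By linear interpolation, it can be written as $\sum_{i=1}^{T-1}c_iH_X(i/T)$ with $c_i\ge0$. Two adjacent terms with $c_i+c_{i+1}>0$ combine into one:

$$c_iH_X\Big(\frac iT\Big)+c_{i+1}H_X\Big(\frac{i+1}T\Big)=(c_i+c_{i+1})\,H_X\Big(\frac{ic_i+(i+1)c_{i+1}}{T(c_i+c_{i+1})}\Big).$$

Pairing the terms leaves at most $\lfloor T/2\rfloor$ levels.

Let $k_0=\min\{n-1,\lfloor T/2\rfloor\}$. The lower bound is trivial if $k_0=1$. Otherwise, $m=k_0-1$ satisfies $2m+1\le T-1$ and $m+2\le n$, so Proposition 2 applies with some $b>0$. For $\varepsilon=0$ it gives $k\ge k_0$.

For the last assertion we may assume $n\ge3$. Take $m=n-2$ and $b$ with $\cosh2b-1>m\varepsilon$. For large $T$, there are $2m+1$ grid points at mutual distances at least $b$, and (9) gives $k>n-2$. □

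Thus, for $n\ge3$ and unrestricted $T$, mixtures with $n-2$ levels do not guarantee optimality within any constant factor.

## 5 Approximate Deviation Measure

This section shows that (9) is essentially the only obstruction. Until Section 5.3, the space $\Omega$ is arbitrary, $\mathcal V$ is any convex set of bounded returns, and $X^*$ is undominated and takes finitely many values. Then $H$ is piecewise linear, with one piece for each value of $X^*$.

### 5.1 Reduction to Supporting Lines

**Proposition 4** *Let $\mu$ satisfy (6). Let $\widehat H$ be the minimum of $k$ affine functions that majorize $H$ and include its first and last linear pieces. Then there is a mixed CVaR-deviation $\mathcal D$ with at most $k$ levels such that $\mathcal D\ge1$ on $\mathcal V^*$ and*

$$\mathcal D(X^*)=\int_{[0,1]}\frac{\widehat H}{H}\,d\mu,$$

*where the ratio is taken to be $1$ at both endpoints.*

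**Proof** Partition $[0,1]$ into intervals $I_\ell$, possibly empty, on which $\widehat H$ equals the affine function $\ell$. Neighborhoods of $0$ and $1$ are assigned to the first and last pieces of $H$. Discard the intervals of $\mu$-measure zero, and put $c_\ell=\int_{I_\ell}(\ell/H)\,d\mu$. We find levels $\alpha_\ell$ such that

$$\int_{I_\ell}\phi_\alpha(X)\,d\mu(\alpha)\le c_\ell\,\phi_{\alpha_\ell}(X)\quad\text{for all bounded }X. \tag{11}$$

The first piece is $\ell(\alpha)=\alpha\,\mathrm{CVaR}^\Delta_0(X^*)$. Concavity gives $H_X(\alpha)\le\alpha\,\mathrm{CVaR}^\Delta_0(X)=\ell(\alpha)\phi_0(X)$, so (11) holds with $\alpha_\ell=0$. In the same way, $\alpha_\ell=1$ works for the last piece.

On any other interval, the measure $d\rho=d\mu/H$ is finite. Let $\alpha_\ell$ be its barycenter. By Jensen's inequality and $H\le\ell$,

$$\int_{I_\ell}H_X\,d\rho\le\rho(I_\ell)H_X(\alpha_\ell)\le\rho(I_\ell)\,\ell(\alpha_\ell)\,\phi_{\alpha_\ell}(X)=c_\ell\,\phi_{\alpha_\ell}(X).$$

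This proves (11), and $\mathcal D=\sum_\ell c_\ell\phi_{\alpha_\ell}$ has the required properties. □

### 5.2 Choice of Supporting Lines

Let $h=\widetilde H$, as in (4), and let $p=h'/h$. Between kinks, $h=Ae^s+Be^{-s}$ with $A,B\ge0$. Hence $|p|\le1$ and $dp/ds=1-p^2$. Complete the graph of $p$ by a vertical segment at each downward jump. The resulting curve consists of finitely many *arcs* and *vertical segments*. We parametrize it by

$$z=s-\frac p2\in\mathbb R. \tag{12}$$

This is possible because $dz/ds=(1+p^2)/2$ on arcs and $dp/dz=-2$ on vertical segments.

The point $(s,p)=(s(z),p(z))$ determines an affine function $\ell_z$ by

$$\tilde\ell_z(u)=h(s)\big(\cosh(u-s)+p\sinh(u-s)\big).$$

On an arc, $\ell_z$ is a linear piece of $H$. On a vertical segment, it is a convex combination of two adjacent pieces. In both cases $\ell_z\ge H$, with equality at $\alpha(s(z))$.

The error of these lines will be measured by the function

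$$W(x)=\max_{\beta\ge0}\,2(x-\beta)\sinh^2\beta,\qquad x\ge0.$$

Differentiation shows that the maximizer $\beta$ is unique and that

$$x=\beta+\tfrac12\tanh\beta,\qquad W(x)=\tanh\beta\,\sinh^2\beta,\qquad W'(x)=2\sinh^2\beta. \tag{13}$$

**Proposition 5** *Fix $z_0\in\mathbb R$, and put $\alpha_0=\alpha(s(z_0))$ and $R(z)=\ell_z(\alpha_0)/H(\alpha_0)$. Then $R$ is nonincreasing for $z\le z_0$ and nondecreasing for $z\ge z_0$, and*

$$\int_{z_0-\sigma}^{z_0+\sigma}(R(z)-1)\,dz\le2W(\sigma)\quad\text{for all }\sigma>0.$$

**Proof** The reflection $\alpha\mapsto1-\alpha$ changes the signs of $s$, $p$ and $z$. It therefore suffices to consider $z\ge z_0$ and to bound the integral over $[z_0,z_0+\sigma]$ by $W(\sigma)$. All functions of $z$ below are continuous and piecewise continuously differentiable, and a dot denotes $d/dz$.

*Step 1: differential inequalities.* With $s_0=s(z_0)$ and $d=s-s_0\ge0$, we have

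$$R=\frac{h(s)}{h(s_0)}(\cosh d-p\sinh d)\ge1.$$

Put $M=h(s)\sinh d/h(s_0)\ge0$. Direct differentiation gives

$$\dot R=0,\quad\dot M=\frac{2(R+2pM)}{1+p^2}\quad\text{on arcs};\qquad \dot R=2M,\quad\dot M=0\quad\text{on vertical segments}.$$

In particular, $R$ is nondecreasing.

Define $b=b(z)\ge0$ by $2M=R\sinh2b$, so that $b(z_0)=0$. On arcs, the Cauchy–Schwarz inequality yields

$$\left|\frac{\dot M}R-1\right|=\left|\frac{1-p^2}{1+p^2}+\frac{2p}{1+p^2}\sinh2b\right|\le\cosh2b.$$

Consequently,

$$-2\sinh^2b\le\dot b\cosh2b=\frac{\dot M}R\le2\cosh^2b\quad\text{on arcs}. \tag{14}$$

On vertical segments, differentiating $2M=R\sinh2b$ gives

$$\dot b\cosh2b=-2\sinh^2b\,\cosh^2b. \tag{15}$$

In both cases, the derivative of $\tanh b$ is at least $-2\sinh^2b/\cosh2b>-1$.

Let $y=z_0+\sigma-z$. Then $y-\tanh b$ is strictly decreasing, positive at $z_0$ and nonpositive at $z_0+\sigma$. Let $z_1$ be its zero. Define

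$$A(z)=\int_{z_0}^zy\,dR.$$

Integration by parts shows that $A(z_0+\sigma)=\int_{z_0}^{z_0+\sigma}(R-1)\,dz$. We bound this quantity using one nonincreasing function before $z_1$ and another after $z_1$.

*Step 2: the interval $[z_0,z_1]$.* Put

$$x=y+b-\tfrac12\tanh b,\qquad\Phi_1=A+R\,W(x),$$

and let $\beta$ correspond to $x$ through (13). Here $y\ge\tanh b$, so $\beta\ge b$. Also,

$$\dot x=-1+\frac{\dot b\cosh2b}{2\cosh^2b}.$$

On arcs, $A$ and $R$ are constant, and $\dot x\le0$ by (14). Hence $\dot\Phi_1\le0$ there. On vertical segments, (15) gives $\dot x=-\cosh^2b$, so

$$\dot\Phi_1=2R\cosh^2b\,\Big[(y+W(x))\tanh b-\sinh^2\beta\Big].$$

The bracket is nonpositive if $b=0$. If $0<b\le\beta$, then

$$y=\beta-b+\tfrac12(\tanh\beta+\tanh b)\le\beta-b+\tanh\beta,$$

and therefore

$$y+W(x)\le\beta-b+\sinh\beta\cosh\beta\le\sinh^2\beta\left(\int_b^\beta\frac{du}{\sinh^2u}+\coth\beta\right)=\sinh^2\beta\,\coth b.$$

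So the bracket is again nonpositive. It follows that $\Phi_1(z_1)\le\Phi_1(z_0)=W(\sigma)$.

*Step 3: the interval $[z_1,z_0+\sigma]$.* Put $\Phi_2=A+My^2$. At $z_1$ we have $y=\tanh b$ and $\beta=b$. Thus $RW(x)=R\tanh b\,\sinh^2b=My^2$ at this point, and $\Phi_2(z_1)=\Phi_1(z_1)$.

On vertical segments, $\dot\Phi_2=2My-2My=0$. On arcs, (14) and $0\le y\le\tanh b$ give

$$\dot\Phi_2=y(y\dot M-2M)\le2Ry\cosh^2b\,(y-\tanh b)\le0.$$

Hence $A(z_0+\sigma)=\Phi_2(z_0+\sigma)\le\Phi_2(z_1)\le W(\sigma)$. □

We next relate $W$ to $\kappa$. Let $\varepsilon>0$ and $\tau=1/\kappa(\varepsilon)$. By (2), $(1-a/\tau)(\cosh a-1)\le\varepsilon$ for every $a>0$, with equality at a maximizer $a_\varepsilon$. Substituting $a=2\beta$ and using (13), we obtain

$$2W(\tau/2)=\varepsilon\tau,\qquad\tau=a_\varepsilon+\tanh(a_\varepsilon/2)\le\tfrac32a_\varepsilon. \tag{16}$$

**Proposition 6** *Let $\mathcal V$ be any convex set of bounded returns, and let $X^*\in\mathcal V$ be nonconstant, undominated and finitely valued. Suppose that $0<\delta\le1/2$ and that $H$ has at most $\nu$ linear pieces on each of $[0,\delta]$ and $[1-\delta,1]$. Then, for every $\varepsilon>0$, there is an $\varepsilon$-solution with at most*

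$$2\nu+\left\lceil\kappa(\varepsilon)\Big(1+\ln\frac{1-\delta}{\delta}\Big)\right\rceil$$

*levels.*

**Proof** Let $[z_-,z_+]$ be the set of $z$ with $\alpha(s(z))\in[\delta,1-\delta]$. By (4), (12) and $|p|\le1$,

$$z_+-z_-\le1+\ln\frac{1-\delta}\delta.$$

Let $\xi$ be uniform on $[0,\tau)$. Take the linear pieces of $H$ on $[0,\delta]$ and $[1-\delta,1]$, which include $\ell_{z_-}$ and $\ell_{z_+}$. Add the lines $\ell_z$ with $z\in(\xi+\tau\mathbb Z)\cap(z_-,z_+)$. This gives at most $2\nu+\lceil(z_+-z_-)/\tau\rceil$ lines. Denote their minimum by $\widehat H_\xi$.

Outside $[\delta,1-\delta]$, we have $\widehat H_\xi=H$. Given $\alpha_0\in[\delta,1-\delta]$, choose $z_0\in[z_-,z_+]$ with $\alpha(s(z_0))=\alpha_0$. The point $z$ of $\xi+\tau\mathbb Z$ nearest to $z_0$ is uniformly distributed on $[z_0-\tau/2,\,z_0+\tau/2]$.

For this point, $\widehat H_\xi(\alpha_0)\le\ell_z(\alpha_0)$. This is immediate if $z\in(z_-,z_+)$. Otherwise it follows from the monotonicity in Proposition 5, since $z_-$ or $z_+$ lies between $z_0$ and $z$. Proposition 5 and (16) now give

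$$E_\xi\,\frac{\widehat H_\xi(\alpha_0)}{H(\alpha_0)}\le1+\frac{2W(\tau/2)}\tau=1+\varepsilon.$$

By Fubini's theorem, $\int(\widehat H_\xi/H)\,d\mu\le1+\varepsilon$ for some $\xi$. Proposition 4 completes the proof. □

### 5.3 The Worst-Case Number of Levels

We return to $T$ equiprobable scenarios and prove the main result.

**Proposition 7** *Let $n\ge2$ and $T\ge2$. For every $\varepsilon>0$,*

$$N(n,T,\varepsilon)\le2+\big\lceil\kappa(\varepsilon)\,(1+\ln(T-1))\big\rceil. \tag{17}$$

*If $T^{-2}\le\varepsilon\le1$ and $\Lambda=\ln(T\sqrt\varepsilon)$, then*

$$\min\Big\{\tfrac23(n-1),\ \kappa(\varepsilon)(\Lambda-19)\Big\}\le N(n,T,\varepsilon)\le\min\big\{n-1,\ \kappa(\varepsilon)(\Lambda+21)\big\}. \tag{18}$$

*Moreover, $\kappa(\varepsilon)\sim\sqrt{2/(27\varepsilon)}$ as $\varepsilon\to0$.*

**Proof** Proposition 6 with $\nu=1$ and $\delta=1/T$ gives (17).

Let $0<\varepsilon\le1$, and write $\kappa=\kappa(\varepsilon)$ and $a=a_\varepsilon$. Evaluating the expression in (2) at $2\sqrt\varepsilon$ gives $\kappa\ge1/(4\sqrt\varepsilon)$. We also have $a\kappa<1$ and $\cosh a-1>\varepsilon\ge\cosh\sqrt\varepsilon-1$. Hence

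$$\sqrt\varepsilon\le a\le4\sqrt\varepsilon.$$

Writing $a=x\sqrt\varepsilon$, we see that $\sqrt\varepsilon\,\kappa$ tends to $\max_{1\le x\le4}(x^{-1}-2x^{-3})=\sqrt{2/27}$ as $\varepsilon\to0$.

For (18), put $\nu=\lceil\varepsilon^{-1/2}\rceil$, so that $\nu\le2/\sqrt\varepsilon\le8\kappa$.

*Upper bound.* The bound $n-1$ follows from Proposition 1. If $\nu>T/2$, Proposition 3 gives $N\le T/2<8\kappa$, which suffices because $\Lambda\ge0$. Otherwise, Proposition 6 with $\delta=\nu/T$ gives

$$N\le2\nu+1+\kappa(1+\Lambda)\le\kappa(\Lambda+21),$$

since $2\nu\le16\kappa$ and $1\le4\kappa$.

*Lower bound.* We may assume that $n\ge3$ and $\Lambda>19$. Then $\nu\le T/2$. Put $b=a/2$ and $L=s_{T-\nu}=-s_\nu$. Since $e^{2L}=(T-\nu)/\nu$,

$$\Lambda-\ln4\le2L\le\Lambda.$$

Start with $w_0=-L$. As long as $w_j+b\le L$, let $w_{j+1}$ be the least grid point that is at least $w_j+b$. Let $w_J$ be the last point obtained. For $2\le i\le T-1$, the grid spacing satisfies

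$$s_i-s_{i-1}\le\frac1i+\frac1{T-i}=\frac{4\cosh^2s_i}T\le\frac{4e^{2|s_i|}}T.$$

The points $w_j$ lie in $[-L,L]$ and are at least $b$ apart. Summing two geometric series, we obtain

$$2L-(J+1)b\le\frac4T\sum_{j=1}^Je^{2|w_j|}\le\frac{8e^{2L}}{T(1-e^{-a})}\le\frac{8\sqrt\varepsilon}{1-e^{-\sqrt\varepsilon}}<13.$$

Put $m_0=\lfloor J/2\rfloor$. Then $(J+1)b\le(m_0+1)a\le m_0a+4$, so $m_0a\ge\Lambda-19>0$.

Apply Proposition 2 to $w_0,\dots,w_{2m}$ with $m=\min\{m_0,n-2\}$. By (2) and (9), $N\ge1+\kappa am$. If $m=m_0$, this is at least $\kappa(\Lambda-19)$. If $m=n-2$, it is at least $\frac23(n-1)$, because $\kappa a\ge2/3$ by (16). □

**Example 1** *With $1000$ equiprobable scenarios, every nonconstant undominated portfolio is optimal within $1\%$ for a mixture of at most $24$ CVaR-deviations, for any number of assets and any convex constraints. For $500$ assets, an exact solution may require $499$ levels.*

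**Detail.** Maximizing in (2) gives $\kappa(0.01)<2.73$, and $1+\ln999<7.91$. Thus (17) gives at most $2+22$ levels. The second statement follows from Proposition 3. □

## 6 Conclusions

For $n\ge2$ risky assets with bounded returns and arbitrary convex constraints, every nonconstant undominated portfolio is optimal for a mixture of at most $n-1$ CVaR-deviations. With $T$ equiprobable scenarios, the exact worst-case number is $\min\{n-1,\lfloor T/2\rfloor\}$. If a relative error $\varepsilon\in[T^{-2},1]$ is accepted, the worst case over all $n$ is $\kappa(\varepsilon)(\ln(T\sqrt\varepsilon)+O(1))$, with $\kappa$ given by (2).

Two questions remain open. When $n$ is below about $\frac32\kappa(\varepsilon)\ln(T\sqrt\varepsilon)$, the two sides of (18) can still differ asymptotically by a factor of up to $3/2$. For unbounded returns, Proposition 1 does not cover portfolios that are optimal only for deviation measures taking infinite values.

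## References

[1] Chakrabarty D., Swamy C., Approximation algorithms for minimum norm and ordered optimization problems. Proceedings of STOC, 2019; arXiv:1811.05022

[2] Diakonikolas I., Yannakakis M., Succinct approximate convex Pareto curves. Proceedings of SODA, 2008

[3] Grechuk B., Palczewski A., Palczewski J., On the solution uniqueness in portfolio optimization and risk analysis. International Journal of Theoretical and Applied Finance, 2024; arXiv:1810.11299

[4] Grechuk B., Zabarankin M., Inverse portfolio problem with mean-deviation model. European Journal of Operational Research, Vol. 234, No. 2, 2014, pp. 481–490

[5] Grechuk B., Zabarankin M., Inverse portfolio problem with coherent risk measures. European Journal of Operational Research, Vol. 249, No. 2, 2016, pp. 740–750

[6] Hiriart-Urruty J.-B., Lemaréchal C., Fundamentals of Convex Analysis, Springer, 2001

[7] Kalinchenko K., Rockafellar R.T., Uryasev S., Calibrating risk preferences with generalized CAPM based on mixed CVaR deviation. Journal of Risk, Vol. 15, No. 1, 2012, pp. 45–70

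[8] Magnanti T.L., Stratila D., Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012

[9] Markowitz H.M., Portfolio selection. The Journal of Finance, Vol. 7, No. 1, 1952, pp. 77–91

[10] Rockafellar R.T., Convex Analysis, Princeton University Press, 1970

[11] Rockafellar R.T., Uryasev S., Zabarankin M., Generalized deviations in risk analysis. Finance and Stochastics, Vol. 10, No. 1, 2006, pp. 51–74

[12] Rote G., The convergence rate of the Sandwich algorithm for approximating convex functions. Computing, Vol. 48, 1992, pp. 337–361

[13] Veldt N., Benson A.R., Kleinberg J., Approximate decomposable submodular function minimization for cardinality-based components. arXiv:2110.14859, 2021

[14] Same pairwise distributions, different portfolio tail risk: bounding expected shortfall and valuing complete observations under log-concavity. Preprint, arXiv:2612.45625
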